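# Ranking Every Prefix: A Short Proof of the Pseudo-dimension Bound for MIRT

Claude

*Autonomous unpublished manuscript*

## Abstract

A Maximal-in-Range Transformer (MIRT) runs a truthful feed auction by generating candidate feeds without seeing the bids, and then choosing the candidate of highest welfare. Elahi et al. showed that, under hard attention and beam search, the resulting welfare class has pseudo-dimension $O(WLT\log(TW)\log(TKN))$. Here $W$ is the number of parameters, $L$ the depth, $T$ the feed length, $N$ the number of items, and $K$ the range size. Their proof follows the beam step by step and relies on a separate VC-dimension theorem for transformer comparisons. We give a one-page proof that needs neither. The range is determined by how the transformer ranks all prefixes, including those the search never visits, and one induction over the layers counts these rankings. The only external ingredient is Warren's bound on sign patterns of polynomials. The argument yields the stronger bound $O(WL(T\log N+\log W))$, which does not depend on the range size.

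## 1 Introduction

A platform that orders ads and organic posts together has too many possible feeds to evaluate them all. A maximal-in-range mechanism considers only a short list of feeds, chosen independently of the bids, and is truthful when combined with VCG transfers [8]. In the MIRT mechanisms of Elahi, Soumalias, Liang, Yao, and Curry [3], a transformer produces this list. Their main theorem bounds the pseudo-dimension of the welfare class, and hence the number of sampled auctions needed to learn good weights.

The apparent obstacle to such a bound is adaptivity: the prefixes that beam search passes to the transformer depend on the weights. The proof in [3] therefore conditions on the history of the beam and applies Sauer's lemma at each generation step. This requires a VC-dimension bound for pairwise score comparisons, which in turn rests on a partition of parameter space imported from Yang, Srebro, and Li [11].

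However, the adaptivity can be ignored. A context has at most $TN^T$ prefixes, and this list does not depend on the weights. Its length enters the pseudo-dimension only through its logarithm, $O(T\log N)$, which the desired bound can afford. We may therefore analyze the transformer on all prefixes at once.

**Our Contributions.** In Section 2, we specify the model. In Section 3, we state a bound that implies Theorem 1 of [3], saves a logarithmic factor, and removes the dependence on $K$. The complete proof is in Appendix A and assumes no earlier result about transformers or neural networks. It dispenses with the recursion over beam histories, the comparison class and its VC dimension, and Sauer's lemma. What remains is one counting lemma and one inequality to solve.

### 1.1 Related Work

**Sample complexity of MIRT.** The model and the original bound are due to Elahi et al. [3], whose proof is the only earlier one we know. We retain their two starting observations: score comparisons determine the range, and the range determines welfare.

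**Autoregressive generation and search.** Joshi et al. [5, Section 3.2] bound the end-to-end VC dimension of chain-of-thought generation by listing every possible continuation of every prompt. The trajectory trees of Kearns, Mansour, and Ng [6] are an earlier form of this idea. Sakaue and Oki [9] analyze best-first search through the order that a heuristic induces on all vertices. Our simplification comes from applying these two ideas to beam search.

**Counting sign patterns.** Goldberg and Jerrum [4] used Warren's theorem [10] to bound VC dimensions. Refining parameter space one layer at a time is the method of Bartlett, Maiorov, and Meir [2]; see also [1]. Yang et al. [11] extended it to hard attention by tracking differences of attention logits. The induction in Lemma 2 is this method, written out in full, with the score comparisons treated as one more layer.

## 2 Model and Preliminaries

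An auction instance $S=(C,B)$ consists of a context $C$ describing $N$ items and a bid profile $B$. A feed is a feasible sequence $x$ of $T$ items, and its welfare in this instance is $V(x,B)$. Neither feasibility nor $V$ depends on the transformer weights $\theta\in\mathbb R^W$. Logarithms are base 2, and we assume $N,W\ge2$ to exclude trivial cases.

**The transformer.** We use the hard-attention model without layer normalization of [3, 11]. To score an item $a$ after the items $x_{<t}$, the transformer reads a sequence of at most $n$ vectors determined by $(C,x_{<t},a)$. Listing the pool, the earlier items, and $a$ gives $n\le N+T$. We allow any $n$ polynomial in $N+T$.

An *affine map* below has coefficients that are constants or coordinates of $\theta$. There are $L$ layers. Each receives the vectors $h_1,h_2,\dots$ of the preceding layer and computes its output at position $j$ in one of two ways.

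- A *feed-forward layer* outputs
$$r_j+\sigma(\phi(h_j)). \tag{1}$$
Here $\phi$ is an affine map, and $\sigma$ is a fixed piecewise-linear function with at most $p$ breakpoints, where $p\ge1$ is a constant. It is applied to each coordinate, or *unit*, of $\phi(h_j)$.

- An *attention layer* outputs
$$r_j+\sum_{\text{heads}}\phi_{\rm out}\Big(\frac1{|J|}\sum_{k\in J}\phi_{\rm val}(h_k)\Big). \tag{2}$$
Each head has its own affine maps and logits $\alpha_{jk}=\langle\phi_{\rm qry}(h_j),\phi_{\rm key}(h_k)\rangle$. Its set $J$ consists of the positions $k$ that maximize $\alpha_{jk}$ among those visible from $j$. Keeping only the leftmost or rightmost maximizer is also allowed.

The skip term $r_j$ is an affine map, possibly zero, of the vectors at position $j$ in the input and in earlier layers. A layer has at most $W$ units or heads. The score $s_\theta(a\mid C,x_{<t})$ is a designated output coordinate of layer $L$.

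We count the embedding, the readout, and each stage of a constant-depth feed-forward block as separate layers, where a purely affine layer consists of the skip term alone. This changes the depth used in [3, 11] by at most a constant factor, which does not affect the bounds below.

**Beam search.** A *prefix* is a nonempty sequence $x=(x_1,\dots,x_t)$ of at most $T$ items. Its score is $s_\theta(C,x)=s_\theta(x_t\mid C,x_{<t})$. The beam initially contains only the empty sequence. At each of $T$ steps, it is replaced by the $K$ highest-scoring feasible one-item extensions of its members, or by all of them if there are fewer than $K$. Ties are broken by a fixed rule. The final beam is the range $R_\theta(C)$, and we set
$$w(\theta;S)=\max_{x\in R_\theta(C)}V(x,B),\qquad \mathcal W=\{w(\theta;\cdot):\theta\in\mathbb R^W\}.$$

**Pseudo-dimension.** Instances $S_1,\dots,S_m$ are *pseudo-shattered* if, for some thresholds $y_1,\dots,y_m$, the vector $(\mathbf 1\{w(\theta;S_i)>y_i\})_{i\le m}$ takes all $2^m$ values as $\theta$ varies. The supremum of such $m$ is $\operatorname{Pdim}(\mathcal W)$.

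## 3 Sample Complexity of MIRT

Our main result is the following. All proofs are in Appendix A.

**Theorem 1 (Pseudo-dimension of MIRT).** *For a transformer of depth $L$ with $W\ge L$ parameters, feeds of length $T$ from $N$ items, and any beam width $K$,*
$$\operatorname{Pdim}(\mathcal W)=O\big(WL\,(T\log N+\log W)\big).$$
*In particular, $\operatorname{Pdim}(\mathcal W)=O\big(WLT\log(TW)\log(TKN)\big)$.*

The second statement is Theorem 1 of [3]. The learning guarantee of that paper improves accordingly.

**Theorem 2 (Sample complexity of MIRT).** *Suppose that welfare lies in $[0,V_{\max}]$. For any distribution over auction instances,*
$$O\left(\frac{V_{\max}^2}{\epsilon^2}\Big(WL\,(T\log N+\log W)+\log\frac1\delta\Big)\right)$$
*independent samples ensure that, with probability at least $1-\delta$, every maximizer of empirical welfare has expected welfare within $\epsilon$ of $\sup_\theta\mathbb E\,w(\theta;S)$.*

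**Proof Idea.** Fix $m$ instances. The argument has two steps.

1. **Counting the rankings of all prefixes (Lemma 2).** Run the transformer on every prefix in every context. Once the branching decisions of earlier layers are fixed, those of the next layer are determined by signs of polynomials of degree $O(L)$. The same holds for the final comparisons between scores. Warren's bound then shows that the logarithm of the number of rankings is $O(WL(\log m+T\log N+\log L))$.

2. **From rankings to pseudo-dimension (Theorem 1).** Weights that rank all prefixes alike produce the same beams, whatever the width. Pseudo-shattering therefore requires at least $2^m$ rankings, and we solve for $m$.

## 4 Discussion and Conclusion

Counting rankings of all prefixes removes beam search from the combinatorial part of the analysis. It also explains the improved bound. The proof in [3] converts a count into a dimension twice, and the two resulting logarithms multiply. Here the conversion happens once.

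The proof uses only that the objective is a function of the instance and the range. Theorem 1 therefore holds equally for total VCG transfer, with fixed tie-breaking in the allocation. It also holds if beam search ranks a prefix by the sum of the scores along it, since summing polynomials does not raise their degree. As in [3], softmax operations and layer normalization are outside the scope of the theorem.

## A Proofs From Section 3

Signs take values in $\{-1,0,1\}$, so they record ties. We use the standard form of Warren's theorem that allows zeros.

**Lemma 1 (Warren's bound [10], in the form given in [4]).** *Let $f_1,\dots,f_M$ be real polynomials in $W\le M$ variables, each of degree at most $D$, where $D\ge1$. As $\theta$ ranges over $\mathbb R^W$, the vector $(\operatorname{sgn}f_i(\theta))_{i\le M}$ takes at most $(8eDM/W)^W$ values.*

Fix contexts $C_1,\dots,C_m$, with $m\ge1$. Each has at most $Z=TN^T$ prefixes. The *ranking* induced by $\theta$ is the list of signs of the differences
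$$s_\theta(C_i,x)-s_\theta(C_i,x'), \tag{3}$$
over all $i\le m$ and all pairs of prefixes $x,x'$.

**Lemma 2 (Number of rankings).** *Let $Q=32e\,pLn^3Z^2$. As $\theta$ ranges over $\mathbb R^W$, at most $(Qm)^{W(L+1)}$ rankings occur.*

*Proof.* Run the transformer on every pair $(C_i,x)$. These are at most $mZ$ runs, and their inputs do not depend on $\theta$. Define the *tests of level $\ell$* to be the following functions of $\theta$.

- If layer $\ell$ is feed-forward: each coordinate of $\phi(h_j)$ minus each breakpoint of $\sigma$, over all runs and positions $j$.
- If layer $\ell$ is an attention layer: the differences $\alpha_{jk}-\alpha_{jk'}$, over all runs, heads, and positions $j,k,k'$.
- If $\ell=L+1$: the differences (3).

These cases give at most $mZ\cdot pWn$, $mZ\cdot Wn^3$, and $mZ^2$ tests, respectively. Padding with zero functions, we may assume that each level has exactly $M=mpWn^3Z^2\ge W$ tests.

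An *$\ell$-cell* is a maximal set of weights on which every test of levels $1,\dots,\ell$ has constant sign. The only $0$-cell is $\mathbb R^W$. We claim that for $0\le\ell\le L$:

> On each $\ell$-cell, every output coordinate of layers $0,\dots,\ell$, in every run, agrees with a polynomial in $\theta$ of degree at most $2\ell$.

Layer $0$ is the input, which is constant, so the claim holds for $\ell=0$. For $\ell\ge1$, an $\ell$-cell lies in an $(\ell-1)$-cell, where by induction all earlier outputs have degree at most $2\ell-2$. The signs of the level-$\ell$ tests fix the linear piece of $\sigma$ used by each unit in (1), and each set $J$ in (2). With these choices fixed, each term of (1) or (2) passes earlier outputs through at most two affine maps that involve $\theta$. Each such map raises the degree by at most one, which proves the claim.

It follows that on an $\ell$-cell, the tests of level $\ell+1$ agree with polynomials. Their degree is at most $2(2\ell+1)$ if $\ell<L$, and at most $2L$ if $\ell=L$. In both cases it is at most $4L$. By Lemma 1, these polynomials have at most
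$$(8e\cdot4L\cdot M/W)^W=(Qm)^W$$
sign vectors on all of $\mathbb R^W$, and hence at most that many on the cell. So each $\ell$-cell splits into at most $(Qm)^W$ cells of the next level. There are therefore at most $(Qm)^{W(L+1)}$ cells of level $L+1$, and the ranking is constant on each. $\square$

*Proof of Theorem 1.* Suppose that the instances $S_i=(C_i,B_i)$, $i\le m$, are pseudo-shattered. Beam search uses $\theta$ only to compare scores of prefixes. Thus two weight vectors with the same ranking produce the same range, and so the same welfare, on every $S_i$. Writing $d=W(L+1)$, Lemma 2 gives
$$2^m\le(Qm)^d.$$
Put $u=m/(2d)$. Taking $d$-th roots and using $u\le2^u$, we get
$$2^{2u}\le 2dQ\,u\le 2dQ\,2^u.$$
Hence $u\le\log(2dQ)$, that is,
$$m\le 2W(L+1)\log\big(64e\,p\,WL(L+1)\,n^3\,T^2N^{2T}\big).$$
Since $p$ is constant, $L=O(W)$, and $n$ is polynomial in $N+T$, the logarithm is $O(T\log N+\log W)$. This proves the first bound. The second follows because $T\log N$ and $\log W$ are each at most $T\log(TW)\log(TKN)$. $\square$

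*Proof of Theorem 2.* We use the following uniform convergence theorem [7]. For a class of $[0,V_{\max}]$-valued functions of pseudo-dimension at most $P\ge1$, a sample of size $O\big((V_{\max}/\epsilon)^2(P+\log(1/\delta))\big)$ puts every empirical mean within $\epsilon/2$ of its expectation, simultaneously, with probability at least $1-\delta$.

An empirical maximizer exists because only finitely many tuples of ranges occur on a sample. On the event above, its expected welfare is at least that of any other $\theta$, minus $\epsilon$. Substituting the bound of Theorem 1 for $P$ completes the proof. $\square$
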